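\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zP}{\zeta^{P}_{gen}}
\newcommand{\zPG}{\zeta^{PG}_{gen}}

\title{When Does the Primal Gap Pay the Square Root of Stability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic minimization, an $\eps$-stable algorithm has generalization error $O(\eps)$. For smooth nonconvex-concave minimax problems with $n$ samples, Ozdaglar, Pattathil, Zhang and Zhang bounded the generalization error of the \emph{primal gap} by $O(\sqrt\eps+1/\sqrt n)$. We show that the square root of $\eps$ is needed only when the maximizing variable has large dimension $d$. Up to one logarithmic factor, the worst-case error is
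\[
\min\big\{\sqrt\eps,\ \eps\sqrt d+(\eps d/n)^{1/3}\big\}+1/\sqrt n
\]
for all $\eps\le1$, $d$ and $n$, with no restriction on the dimension of the minimizing variable. Without concavity the worst-case error is $\min\{1,\eps\sqrt d+\sqrt{d/n}\}$, again up to one logarithm. The upper bounds cover every deterministic $\eps$-stable algorithm, and randomized algorithms that satisfy a conditional mean-square form of stability.
\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs) and many methods of robust learning lead to the problem
\[
\min_{w\in W}\max_{\theta\in\Theta}E_{z\sim P_z}f(w,\theta;z),
\]
where the learner sees $P_z$ only through $n$ samples. Ozdaglar, Pattathil, Zhang and Zhang \cite{OPZZ} showed that a small generalization error of the primal risk does not guarantee a good model $w$. They introduced the primal gap to repair this. Their main result \cite[Theorem 3]{OPZZ} is that an $\eps$-stable algorithm $A$ on a smooth nonconvex-concave problem satisfies
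\begin{equation}\label{eq:old}
\zPG(A)\le L\eps+2C_p\sqrt{L\ell\eps}+4L_\theta^*C_e/\sqrt n,
\end{equation}
in the notation of Section~\ref{sec:prelim}.

The square root is costly. To certify an error of order $1/\sqrt n$, the bound \eqref{eq:old} needs $\eps=O(1/n)$, which is the stability of a constant number of gradient steps. Bassily, Guzm\'an and Menart \cite{BGM} point to the same square root as an obstacle in private minimax learning. On the other hand, \eqref{eq:old} does not use the dimension $d$ of $\theta$, which can be much smaller than that of $w$. This is the case when $\theta$ weights a few groups, or holds the multipliers of a few constraints. We therefore ask:
\begin{center}
\emph{How do stability and the size of the maximizer together determine generalization?}
\end{center}

\paragraph{Contributions.}
First, we strengthen \eqref{eq:old} under the same assumptions on $f$ (Theorem~\ref{thm:main}). The new bound is never larger than \eqref{eq:old}, and for fixed $d$ it is $\widetilde O(\eps+1/\sqrt n)$. Second, we prove a lower bound that matches it up to one logarithm, for all values of $\eps$, $d$ and $n$ (Theorem~\ref{thm:lower}). Third, we determine the rate for nonconvex-nonconcave problems, with no oracle for the inner maximization (Theorem~\ref{thm:nc}). Table~\ref{tab} compares the rates.

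For deterministic algorithms, including the three analyzed in \cite{OPZZ}, our stability assumption is weaker than theirs. For randomized algorithms the two are not comparable. Under their definition alone we prove a smaller improvement (Proposition~\ref{prop:rand}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Reference & Assumption & Rate for the primal gap\\ \hline
\cite{OPZZ} & NC-C & $O(\sqrt\eps+1/\sqrt n)$\\ \hline
\cite{BKZ,NN1} with a union bound & NC-NC & $\widetilde O(\eps d+\sqrt{d/n})$\\ \hline
Theorems \ref{thm:main} and \ref{thm:lower} & NC-C & $\widetilde\Theta(\min\{\sqrt\eps,\eps\sqrt d+(\eps d/n)^{1/3}\}+1/\sqrt n)$\\ \hline
Theorem \ref{thm:nc} & NC-NC & $\widetilde\Theta(\min\{1,\eps\sqrt d+\sqrt{d/n}\})$\\ \hline
\end{tabular}
\caption{NC-C means nonconvex-concave and NC-NC means nonconvex-nonconcave. Regularity constants and the radius of $\Theta$ are set to one. The second row is for deterministic algorithms, and the last two use Definition~\ref{def:cond}.}\label{tab}
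\end{table}

\subsection{Related work}\label{sec:related}

\paragraph{Algorithm-independent generalization.}
Uniform convergence for nonconvex-concave problems is studied in \cite{ZHZH}, with bounds that depend on the dimension of $w$. In convex minimization, Feldman \cite{Fel} showed that empirical risk minimizers can need a number of samples linear in the dimension. Carmon, Livni and Yehudayoff \cite{CLY} proved a nearly matching upper bound by exploiting the nonnegativity of the Bregman divergence. We use their idea in the upper bound, and Feldman's disjoint spherical caps in the lower bound.

\paragraph{Algorithm-dependent generalization.}
Stability analysis \cite{BE} was applied to minimax learners in \cite{FO,LYYY}. Those papers bound the primal risk linearly in $\eps$ under strong concavity, or when maximum and expectation commute. Later work treats primal stationarity \cite{ZHZH} and biased gradient methods \cite{ZLY}. Stable data-dependent hypothesis sets are studied in \cite{Fos}.

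\paragraph{Concentration for stable algorithms.}
For one bounded loss and a deterministic $\eps$-uniformly stable algorithm, the deviation at confidence $1-\delta$ is $O(\eps\log(1/\delta)+\sqrt{\log(1/\delta)/n})$. Nguyen-Cung and Nguyen \cite{NN1} proved this by removing a logarithm from \cite{BKZ}, and it is sharp \cite{Dew,NN2}. A union bound over a net of $\Theta$ then gives the second row of Table~\ref{tab}. Theorem~\ref{thm:main} improves both terms of that row.

Our proof adapts the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}. It also uses the concentration of stable outputs in Hilbert space, as in \cite{LLNT}, and generalization of gradients through stability, as in \cite{Lei}. The selection rule in our lower bound is modeled on the random partitions of \cite{CKR}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation}

Let $W$ be a compact convex subset of a Euclidean space of any dimension, and let $\Theta\subseteq\mathbb R^d$ be closed and convex. The loss is continuously differentiable in $(w,\theta)$ and integrable in $z$, and all maps are assumed measurable. For an i.i.d.\ sample $S=(z_1,\dots,z_n)$ put
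\[
r(w,\theta)=E_zf(w,\theta;z),\qquad r_S(w,\theta)=\frac1n\sum_{i=1}^nf(w,\theta;z_i).
\]
An algorithm $A$ with random seed $\xi$ returns a model $w_S\in W$.

\begin{Definition}[Primal risk and primal gap \cite{OPZZ}]
The primal risks are $r(w)=\max_\theta r(w,\theta)$ and $r_S(w)=\max_\theta r_S(w,\theta)$. The primal gaps are $\Delta(w)=r(w)-\min_Wr$ and $\Delta_S(w)=r_S(w)-\min_Wr_S$. Their generalization errors are
\[
\zP(A)=E[r(w_S)-r_S(w_S)],\qquad \zPG(A)=E[\Delta(w_S)-\Delta_S(w_S)].
\]
\end{Definition}

The capacities of \cite{OPZZ}, assumed finite, are
\[
C_p=\sup_w\operatorname{dist}\big(0,\arg\max_\theta r(w,\theta)\big),\qquad
C_e=\sup_{S,w}\operatorname{dist}\big(0,\arg\max_\theta r_S(w,\theta)\big).
\]
Fix a positive $R\ge C_p$, let $\Theta_0=\{\theta\in\Theta:\|\theta\|\le R\}$, and let $w^*$ minimize $r(w)$. The next two assumptions follow from those of \cite[Theorem 3]{OPZZ} with $R=C_p$, or with any small $R$ if $C_p=0$.

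\begin{Assumption}\label{as:smooth}
For every $z$, on $W\times\Theta_0$ we have $\|\nabla f\|\le L$ and
\[
\|\nabla f(w,\theta;z)-\nabla f(w',\theta';z)\|\le\ell(\|w-w'\|+\|\theta-\theta'\|).
\]
\end{Assumption}

\begin{Assumption}\label{as:conc}
For all $w$ and $z$, the function $f(w,\cdot;z)$ is concave on $\Theta$, and $f(w^*,\cdot;z)$ is $L_\theta^*$-Lipschitz on $\Theta$.
\end{Assumption}

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $c$ denotes an absolute constant. We write
\[
G=L+\ell R,\qquad \lambda=\log\big(e+\min\{n,R/\eps\}\big).
\]

\subsection{Stability of algorithms}

Let $\eps>0$. As in \cite{OPZZ}, we call $A$ \emph{$\eps$-stable} if $E_\xi\|w_S-w_{S'}\|\le\eps$ whenever $S$ and $S'$ differ in one sample. We never need stability of the dual output. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$.

\begin{Definition}[Conditional stability]\label{def:cond}
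The algorithm $A$ is \emph{conditionally $\eps$-stable} if
\[
\frac1n\sum_{i=1}^nE\sqrt{E\big[\|w_S-w_{S^{(i)}}\|^2\,\big|\,\xi,z_i,z_i'\big]}\le\eps .
\]
\end{Definition}

Only the $n-1$ unchanged samples are averaged inside the square root. The notion therefore lies between the $\ell_1$ and $\ell_2$ on-average stabilities of \cite{LY}. It holds for every deterministic $\eps$-stable algorithm. More generally, both $\eps$-stability and conditional $\eps$-stability follow from
\begin{equation}\label{eq:path}
E_\xi\sup_{(z_j)_{j\ne i}}\|w_S-w_{S^{(i)}}\|\le\eps\qquad\text{for all }i,z_i,z_i'.
\end{equation}
A stochastic gradient method satisfies \eqref{eq:path} whenever the distance between its two runs is bounded by a function of the sampled indices with mean at most $\eps$.

Under either notion, exchanging $z_i$ and $z_i'$ gives the classical estimate \cite{BE}: if every $g(\cdot;z)$ is $b$-Lipschitz, then
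\begin{equation}\label{eq:classic}
\Big|E\Big[E_zg(w_S;z)-\frac1n\sum_ig(w_S;z_i)\Big]\Big|\le b\eps .
\end{equation}

\section{Generalization of the Primal Gap}\label{sec:main}

\subsection{Relationship between generalization, stability and dimension}

Following \cite{OPZZ}, we write $\zPG(A)=\zP(A)+E[\min_Wr_S-\min_Wr]$ and bound the two terms separately. The proofs are in the appendices.

\begin{Lemma}\label{lem:primal}
Under Assumptions \ref{as:smooth} and \ref{as:conc}, every conditionally $\eps$-stable algorithm satisfies $\zP(A)\le\min\{\mathcal B_\infty,\mathcal B_d\}$, where
\[
\mathcal B_\infty=L\eps+R\sqrt{2L\ell\eps},\qquad
\mathcal B_d=cG\Big[\lambda\eps\sqrt d+\lambda\Big(\frac{R^2\eps d}{n}\Big)^{1/3}+\frac R{\sqrt n}\Big].
\]
\end{Lemma}

\begin{Lemma}\label{lem:min}
Under Assumption~\ref{as:conc}, $E[\min_Wr_S-\min_Wr]\le L_\theta^*C_e/\sqrt n$.
\end{Lemma}

Adding the two bounds gives the main result.

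\begin{Theorem}\label{thm:main}
Under Assumptions \ref{as:smooth} and \ref{as:conc}, every conditionally $\eps$-stable algorithm satisfies
\[
\zPG(A)\le\min\Big\{L\eps+R\sqrt{2L\ell\eps},\ \ cG\Big[\lambda\eps\sqrt d+\lambda\Big(\frac{R^2\eps d}{n}\Big)^{1/3}+\frac R{\sqrt n}\Big]\Big\}+\frac{L_\theta^*C_e}{\sqrt n}.
\]
\end{Theorem}

The bound $\mathcal B_\infty$ and Lemma~\ref{lem:min} only improve the constants in \eqref{eq:old}. The new part is $\mathcal B_d$. Since $(\eps d/n)^{1/3}\le\eps+\sqrt{d/n}$, it is never worse than the union bound, up to the logarithm. For example, take $d=n^{0.2}$ and $\eps=n^{-0.55}$. Ignoring logarithms, \eqref{eq:old} gives $n^{-0.275}$, the union bound gives $n^{-0.35}$, and Theorem~\ref{thm:main} gives $n^{-0.45}$.

The two $d$-dependent terms have different origins. Resampling $k$ points moves $w_S$ by about $\eps\sqrt k$. Uniformly in $\theta$, the resulting change of the loss, averaged over $k$ independent points, fluctuates by about $\eps\sqrt k\cdot\sqrt{d/k}=\eps\sqrt d$. We pay this once at each dyadic scale $k$.

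For the other term, we expand $f$ around the population best response regularized with strength $\mu$. That point is $O(\eps/\mu)$-stable, so the affine part of the expansion generalizes with no dependence on $d$. The remainder has a fixed sign and mean $O(\mu)$, so it fluctuates by about $\sqrt{\mu d/n}$. Balancing $\eps/\mu$ against $\sqrt{\mu d/n}$ gives the cube root.

\subsection{Tightness of the bound}

A \emph{unit problem} is one in which $\Theta$ is the unit ball of $\mathbb R^d$ and Assumption~\ref{as:smooth} holds with $R=L=\ell=1$. Let $\mathcal R_{\rm c}(\eps,d,n)$ be the supremum of $\zPG(A)$ over unit problems that are concave in $\theta$ and over conditionally $\eps$-stable algorithms.

\begin{Theorem}\label{thm:lower}
For all $\eps\in(0,1]$ and $d,n\ge1$,
\[
\mathcal M\lesssim\mathcal R_{\rm c}(\eps,d,n)\lesssim\lambda\mathcal M,\qquad\text{where }\
\mathcal M=\min\Big\{\sqrt\eps,\ \eps\sqrt d+\Big(\frac{\eps d}n\Big)^{1/3}\Big\}+\frac1{\sqrt n}.
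\]
The lower bound holds with $W$ inside a unit ball and with algorithms that satisfy \eqref{eq:path}. It therefore also holds for $\eps$-stable algorithms in the sense of \cite{OPZZ}.
\end{Theorem}

Thus, for $\eps\gg1/n$ and up to logarithms, the order $\sqrt\eps$ in \eqref{eq:old} is attained in this class exactly when $d\gtrsim\min\{1/\eps,n\sqrt\eps\}$.

\subsection{Other randomized algorithms}

A randomized $\eps$-stable algorithm need not be conditionally $O(\eps)$-stable, and we do not know whether $\mathcal B_d$ applies to it. We can still improve on $\sqrt\eps$ when $d$ is small, under exactly the hypotheses of \eqref{eq:old}.

\begin{Proposition}\label{prop:rand}
Under Assumptions \ref{as:smooth} and \ref{as:conc}, every $\eps$-stable algorithm with $\eps\le R$ satisfies
\[
\zPG(A)\le cG\sqrt\lambda\,\Big[R^{1/3}(\eps d)^{2/3}+R\sqrt{d/n}\Big]+L_\theta^*C_e/\sqrt n .
\]
\end{Proposition}

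\subsection{Nonconvex-nonconcave case}

Without concavity, \cite[Theorem 4]{OPZZ} assumes stable approximate solvers for the inner problem and obtains a bound of order $\sqrt\eps+1/\sqrt n$. For bounded $\Theta$, the dimension can take the place of these solvers.

\begin{Theorem}\label{thm:nc}
Suppose that $\Theta=\Theta_0$ and that Assumption~\ref{as:smooth} holds. Every conditionally $\eps$-stable algorithm satisfies
\[
\zPG(A)\le cG\sqrt d\,\big(\lambda\eps+R/\sqrt n\big).
\]
For $\eps\in(0,1]$, the supremum $\mathcal R_{\rm nc}$ of $\zPG(A)$ over all unit problems and all such algorithms satisfies $\mathcal M'\lesssim\mathcal R_{\rm nc}\lesssim\lambda\mathcal M'$, where $\mathcal M'=\min\{1,\eps\sqrt d+\sqrt{d/n}\}$.
\end{Theorem}

So concavity caps the stability term at $\sqrt\eps$ and reduces the sampling term $\sqrt{d/n}$. Below the cap it does not improve the term $\eps\sqrt d$.

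\section{Consequences for GDA and the Proximal Point Algorithm}

Consider a unit problem that is concave in $\theta$. Theorem~\ref{thm:main} gives $\zPG(A)\lesssim\log(en)/\sqrt n$ as soon as $\eps\lesssim1/(d\sqrt n)$. Gradient descent-ascent (GDA) with stepsizes $c_0/t$ is deterministic and is $O(T^{c_0}/n)$-stable after $T$ steps \cite[Lemma 4]{OPZZ}. It therefore keeps this error while $T^{c_0}\lesssim\sqrt n/d$. The bound \eqref{eq:old} gives the same conclusion only while $T^{c_0}\lesssim\log^2(en)$.

Next, suppose that after $T$ steps a deterministic algorithm is $O(T/n)$-stable and has $\Delta_S(w_S)=O(1/T)$. These are the estimates used in \cite{OPZZ} for the proximal point algorithm on convex-concave problems. For $d\le n^2$, Theorem~\ref{thm:main} with $T=\lceil\sqrt n/d^{1/4}\rceil$ gives
\[
E\,r(w_S)-\min_Wr\lesssim d^{1/4}\log(en)/\sqrt n .
\]
With the best choice of $T$, the bound \eqref{eq:old} gives $O(n^{-1/3})$ and the union bound gives $\widetilde O(\sqrt{d/n})$. This comparison concerns algorithms that reuse their data. One-pass methods already attain $O(1/\sqrt n)$ on convex-concave problems \cite{NJLS}.

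\section{Conclusions}

We determined, up to one logarithm, the worst-case generalization error of the primal gap for conditionally stable learners, with and without concavity. It remains open whether the logarithm can be removed, and whether Theorem~\ref{thm:main} holds for every randomized $\eps$-stable algorithm. Our hard instances use randomization and a high-dimensional $W$, so smaller rates may hold for deterministic $\eps$-stable algorithms or for small models.

\appendix

\section{A Resampling Lemma}\label{app:tools}

\paragraph{Normalization.}
Replacing $f$ by $f(Rw,R\theta;z)/(GR)$ divides $\eps$ by $R$ and the generalization errors by $GR$. It leaves us with $R=1$ and $L,\ell\le1$. We use these units everywhere except in Section~\ref{app:easy}.

\paragraph{Reduction to random signs.}
Draw $2n$ independent samples $z_i^+,z_i^-$ and independent uniform vectors $x,x'\in\{\pm1\}^n$. Take $S=(z_i^{x_i})_i$ and write $w=w(x)=w_S$. The ghost sample $(z_i^{-x_i})_i$ is independent of $(S,\xi)$. Put
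\[
h_i(u,\theta)=f(u,\theta;z_i^-)-f(u,\theta;z_i^+),
\]
so that $x_ih_i$ is the ghost loss minus the training loss. Let $\hat\theta=\hat\theta(w)\in\Theta_0$ maximize $r(w,\cdot)$. Since $r_S(w)\ge r_S(w,\hat\theta)$,
\begin{equation}\label{eq:sym}
\zP(A)\le E\,\frac1n\sum_ix_ih_i(w,\hat\theta).
\end{equation}

Let $E_x$ denote expectation over $(x,x')$ only, and let $x^{\oplus i}$ be $x$ with its $i$th sign flipped. Set
\[
\gamma_i=\big(E_x\|w(x)-w(x^{\oplus i})\|^2\big)^{1/2},\qquad \gamma_I=\max_{i\in I}\gamma_i .
\]
If $A$ is conditionally $\eps$-stable, Jensen's inequality given $(\xi,z_i^+,z_i^-)$ shows that $E\sum_i\gamma_i\le n\eps$.

Let $w^I$ be the output when $x_i$ is replaced by $x_i'$ for every $i\in I$. The Efron--Stein inequality in the variables $(x_i)_{i\in I}$, summed over the coordinates of $w$, gives
\begin{equation}\label{eq:ES}
E_x\|w-w^I\|\le\Big(\sum_{i\in I}\gamma_i^2\Big)^{1/2}\le\sqrt{|I|}\,\gamma_I .
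\end{equation}

\paragraph{Regular maps.}
Call maps $g_i$ from $W$ to a normed space \emph{$\Lambda$-regular} if, for every index set $I$, all fixed $u,u'\in W$ and independent uniform signs $s_i$,
\[
E_s\Big\|\sum_{i\in I}s_i\big(g_i(u)-g_i(u')\big)\Big\|\le\Lambda\sqrt{|I|}\,\|u-u'\|.
\]
Such maps are $\Lambda$-Lipschitz. Conversely, $\Lambda$-Lipschitz maps into a Euclidean space are $\Lambda$-regular, by computing the second moment.

The unit ball has $t$-nets of size $(3/t)^d$ for $t\le1$. Dudley's inequality \cite[Section 8.1]{Ver} therefore gives
\begin{equation}\label{eq:dudley}
E_s\sup_{\theta\in\Theta_0}\Big|\sum_{i\in I}s_ia_i(\theta)\Big|\lesssim b\sqrt{d|I|}
\end{equation}
whenever every $a_i$ is bounded by $b$ and $b$-Lipschitz. By Assumption~\ref{as:smooth}, this applies to $a_i=h_i(u,\cdot)-h_i(u',\cdot)$ with $b=2\|u-u'\|$. Hence the maps $u\mapsto h_i(u,\cdot)$ are $O(\sqrt d)$-regular for the supremum norm on $\Theta_0$.

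\begin{Lemma}\label{lem:resample}
Let $(g_i)_{i\in I}$ be $\Lambda$-regular maps, which may depend on $x'$ and on $(x_k)_{k\notin I}$. Then $U(I)=\sum_{i\in I}x_i(g_i(w)-g_i(w^I))$ satisfies
\[
E_x\|U(I)\|\le\Lambda|I|\gamma_I\big(1+\lceil\log_2|I|\rceil\big).
\]
\end{Lemma}

\begin{proof}
Define $U$ on subsets of $I$ by the same formula. If $P=P_1\sqcup P_2\subseteq I$, then
\[
U(P)=U(P_1)+U(P_2)+\sum_{k=1,2}\ \sum_{i\in P_k}x_i\big(g_i(w^{P_k})-g_i(w^P)\big).
\]
Conditioning on $x'$ and on the signs outside $P_1$ fixes $w^{P_1}$, $w^P$ and the maps $g_i$. The signs in $P_1$ remain uniform. Also, $(w^{P_1},w^P)$ has the same law as $(w,w^{P_2})$. Regularity, and the same argument for $P_2$, give
\begin{equation}\label{eq:rec}
\begin{split}
E_x\|U(P)\|\le{}&E_x\|U(P_1)\|+E_x\|U(P_2)\|\\
&+\Lambda\sqrt{|P_1|}\,E_x\|w-w^{P_2}\|+\Lambda\sqrt{|P_2|}\,E_x\|w-w^{P_1}\|.
\end{split}
\end{equation}
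By \eqref{eq:ES}, the second line is at most $2\Lambda\gamma_I\sqrt{|P_1||P_2|}\le\Lambda\gamma_I|P|$. Repeated halving reaches singletons after $\lceil\log_2|I|\rceil$ levels, and each level costs at most $\Lambda\gamma_I|I|$. Finally, $E_x\|U(\{i\})\|\le\Lambda\gamma_i$.
\end{proof}

\paragraph{Blocks.}
Let $m=\min\{n,\lceil\eps^{-2}\rceil\}$, so that $\log(em)\lesssim\lambda$ and $1/m\le1/n+\eps^2$. Sort the indices by decreasing $\gamma_i$. Cut them into consecutive blocks $I_1,\dots,I_J$ with $|I_j|=\min\{2^{j-1},m\}$, the last block being possibly shorter. The blocks do not depend on $(x,x')$, and $J$ is deterministic.

For $j\ge2$ we have $|I_j|\le2|I_{j-1}|$, hence $|I_j|\gamma_{I_j}\le2\sum_{i\in I_{j-1}}\gamma_i$. For a conditionally $\eps$-stable algorithm we obtain
\begin{equation}\label{eq:blocks}
E\sum_j|I_j|\gamma_{I_j}\le3n\eps,\qquad \sum_j\sqrt{|I_j|}\lesssim\frac n{\sqrt m},\qquad J\lesssim\frac{\lambda n}m .
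\end{equation}

\section{Proofs of the Upper Bounds in Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:min} and of the bound $\mathcal B_\infty$}\label{app:easy}

Let $\theta^*$ maximize $r(w^*,\cdot)$, and let $\theta_S$ be the maximizer of $r_S(w^*,\cdot)$ of least norm. Put $\Xi=\nabla_\theta r_S(w^*,\theta^*)-\nabla_\theta r(w^*,\theta^*)$, with gradients taken within the affine hull of $\Theta$. Then $E\Xi=0$ and $E\|\Xi\|\le L_\theta^*/\sqrt n$. Concavity and the optimality of $\theta^*$ give
\[
\min_Wr_S\le r_S(w^*,\theta_S)\le r_S(w^*,\theta^*)+\ip{\Xi}{\theta_S-\theta^*}.
\]
The right side has mean at most $r(w^*)+C_eE\|\Xi\|$. This proves Lemma~\ref{lem:min}.

For $\mu>0$, let $\alpha(u)$ maximize $r(u,\theta)-\frac\mu2\|\theta\|^2$ over $\Theta_0$. It satisfies
\begin{equation}\label{eq:opt}
\ip{\nabla_\theta r(u,\alpha(u))-\mu\alpha(u)}{\theta-\alpha(u)}\le0\qquad(\theta\in\Theta_0).
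\end{equation}
Add this inequality for $(u,\theta)=(u,\alpha(u'))$ and $(u',\alpha(u))$, and use concavity. The result is
\[
\mu\|\alpha(u)-\alpha(u')\|^2\le\ell\|u-u'\|\,\|\alpha(u)-\alpha(u')\|,
\]
so $\alpha$ is $(\ell/\mu)$-Lipschitz. Moreover, $r(u)\le r(u,\alpha(u))+\mu R^2/2$. Applying \eqref{eq:classic} to $f(u,\alpha(u);z)$ gives $\zP(A)\le L(1+\ell/\mu)\eps+\mu R^2/2$. The infimum over $\mu$ is $\mathcal B_\infty$.\qed

\subsection{Proof of Lemma \ref{lem:primal}}

It remains to prove the bound $\mathcal B_d$. For $\pi=(a,\theta)\in\Theta_0^2$, define
\begin{align*}
D(u,\pi;z)&=f(u,a;z)+\ip{\nabla_\theta f(u,a;z)}{\theta-a}-f(u,\theta;z),\\
\beta_i(u,\pi)&=D(u,\pi;z_i^+)-D(u,\pi;z_i^-).
\end{align*}
Concavity and smoothness give $0\le D\le2$, and $D$ is $O(1)$-Lipschitz in $(u,\pi)$. Let $\hat\pi=(\alpha(w),\hat\theta)$. From \eqref{eq:opt} and $r(w,\hat\theta)\ge r(w,\alpha(w))$, a fresh sample $z$ satisfies
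\begin{equation}\label{eq:small}
E_zD(w,\hat\pi;z)\le\mu\ip{\alpha(w)}{\hat\theta-\alpha(w)}\le\mu/4 .
\end{equation}
In Steps 1 to 3 we fix a block $I=I_j$ and write
\[
\eta_I=(\sqrt d+1/\mu)\lambda|I|\gamma_I+\sqrt{|I|},\qquad \|\beta\|_I=\Big(\sum_{i\in I}\beta_i^2\Big)^{1/2}.
\]

\textbf{Step 1: resampling the model.} Lemma~\ref{lem:resample} with $g_i(u)=h_i(u,\cdot)$ gives
\begin{equation}\label{eq:s1}
E_x\Big|\sum_{i\in I}x_i\big(h_i(w,\hat\theta)-h_i(w^I,\hat\theta)\big)\Big|\lesssim\eta_I .
\end{equation}

\textbf{Step 2: the affine part.} We claim that, for both $v=w$ and $v=w^I$,
\begin{equation}\label{eq:s2}
\Big|E_x\sum_{i\in I}x_i\big(h_i(v,\hat\theta)-\beta_i(v,\hat\pi)\big)\Big|\lesssim\eta_I .
\end{equation}
With $\Phi_i=(h_i,\nabla_\theta h_i)\in\mathbb R^{1+d}$, we have
\[
h_i(v,\hat\theta)-\beta_i(v,\hat\pi)=\ip{\Phi_i(v,\alpha(w))}{(1,\hat\theta-\alpha(w))},
\]
and the second vector has norm at most $3$. Apply Lemma~\ref{lem:resample} with $g_i(u)=\Phi_i(u,\alpha(u))$ if $v=w$, and with $g_i(u)=\Phi_i(w^I,\alpha(u))$ if $v=w^I$. Both families are $O(1+1/\mu)$-regular. So, at a cost of $O(\eta_I)$, we may replace $\sum_{i\in I}x_i\Phi_i(v,\alpha(w))$ by $\sum_{i\in I}x_i\Phi_i(w^I,\alpha(w^I))$. In this last sum the signs are independent of the coefficients. Its first coordinate has mean zero, and the vector of its other coordinates has expected norm at most $2\sqrt{|I|}$. This proves \eqref{eq:s2}.

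\textbf{Step 3: the remainder.} Let $\mathcal N$ be a $(1/m)$-net of $\Theta_0^2$ with $\log|\mathcal N|\lesssim d\lambda$, and put $H=2\log(em|\mathcal N|)\lesssim d\lambda$. Condition on $w^I$. By Hoeffding's inequality, with probability at least $1-1/m$,
\[
\sum_{i\in I}x_i\beta_i(w^I,\pi)\le\sqrt H\,\|\beta(w^I,\pi)\|_I\qquad\text{for all }\pi\in\mathcal N.
\]
If $H\le m$, this extends to all $\pi\in\Theta_0^2$ with additive error $O((|I|+\sqrt{H|I|})/m)=O(1)$. If $H>m$, it holds for all $\pi$ by Cauchy--Schwarz. The exceptional event contributes at most $2|I|/m\le2$ to the expectation.

Now take $\pi=\hat\pi$. Replacing $w^I$ by $w$ changes the right side by $O(\sqrt{H|I|}\,\|w-w^I\|)$, whose mean is $O(\eta_I)$ by \eqref{eq:ES}. Thus
\begin{equation}\label{eq:s3}
E_x\sum_{i\in I}x_i\beta_i(w^I,\hat\pi)\le\sqrt H\,E_x\|\beta(w,\hat\pi)\|_I+O(\eta_I).
\end{equation}

\textbf{Step 4: summing over blocks.} Put
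\[
\Gamma=E\,\frac1n\sum_ix_i\beta_i(w,\hat\pi),\qquad \eta=(\sqrt d+1/\mu)\lambda\eps+\frac1{\sqrt m}.
\]
By \eqref{eq:blocks}, $E\sum_j\eta_{I_j}\lesssim n\eta$. So \eqref{eq:sym} and \eqref{eq:s2} give $\zP(A)\le\Gamma+O(\eta)$.

The number $\Gamma$ is the expected training average of $D(w,\hat\pi;\cdot)$ minus its expected ghost average. The latter is at most $\mu/4$ by \eqref{eq:small}. Since $0\le D\le2$, we have $\beta_i^2\le2(D(\cdot;z_i^+)+D(\cdot;z_i^-))$, and therefore
\[
E\,\frac1n\sum_i\beta_i(w,\hat\pi)^2\le2\Gamma+\mu .
\]
By \eqref{eq:s1} and both cases of \eqref{eq:s2}, inequality \eqref{eq:s3} remains true with $w$ in place of $w^I$ on the left. Summing over blocks and applying Cauchy--Schwarz gives
\[
\Gamma\le O(\eta)+\sqrt{\kappa(2\Gamma+\mu)},\qquad \kappa=HJ/n\lesssim\lambda^2d/m .
\]
Hence $\Gamma\lesssim\eta+\sqrt{\kappa\mu}+\kappa$. The choice $\mu=(\eps^2m/d)^{1/3}$ yields
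\[
\zP(A)\lesssim\lambda\eps\sqrt d+\lambda(\eps d/m)^{1/3}+1/\sqrt m+\lambda^2d/m .
\]
The last term can be dropped. Indeed, if $\lambda(\eps d/m)^{1/3}\le\sqrt\eps$, then $\lambda^2d/m\le(\eps d/m)^{1/3}$. Otherwise the first two terms already dominate $\mathcal B_\infty\le\eps+\sqrt{2\eps}$, up to a constant. Substituting $1/m\le1/n+\eps^2$ and undoing the normalization gives $\mathcal B_d$.\qed

\subsection{Proof of the upper bounds in Theorem \ref{thm:nc}}

Fix $\theta_0\in\Theta_0$ and let $g_i(u)=h_i(u,\cdot)-h_i(u,\theta_0)$. These maps are $O(\sqrt d)$-regular. Each function $g_i(u)$ is $2$-Lipschitz and bounded by $4$. By \eqref{eq:sym}, and by \eqref{eq:classic} at $\theta_0$,
\begin{equation}\label{eq:F}
\zP(A)\le\eps+E\|F\|_\infty,\qquad F=\frac1n\sum_ix_ig_i(w).
\end{equation}
On each block, replace $w$ by $w^{I_j}$ using Lemma~\ref{lem:resample}, and then apply \eqref{eq:dudley}. By \eqref{eq:blocks},
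\[
E\|F\|_\infty\lesssim\sqrt d\,(\lambda\eps+1/\sqrt m)\lesssim\sqrt d\,(\lambda\eps+1/\sqrt n).
\]
Next, $\min_Wr_S-\min_Wr\le\sup_\theta(r_S-r)(w^*,\theta)$. Subtract the value at $\theta_0$, which has mean zero, and symmetrize. The expectation is then at most $E\|\frac1n\sum_ix_ig_i(w^*)\|_\infty\lesssim\sqrt{d/n}$. Both supremum norms are also at most $4$, which gives the cap in $\mathcal M'$.\qed

\subsection{Proof of Proposition \ref{prop:rand}}

By Lemma~\ref{lem:min} it suffices to bound the right side of \eqref{eq:F}, which is valid here too. We may assume $d\le n$, because $\|F\|_\infty\le4$. Let $\delta_i=E_x\|w(x)-w(x^{\oplus i})\|$. Then $E\delta_i\le\eps$ and $E_x\|w-w^I\|\le\sum_{i\in I}\delta_i$. Inserting this in \eqref{eq:rec} and summing over the levels gives
\[
E_x\|U(I)\|_\infty\lesssim\sqrt{d|I|}\sum_{i\in I}\delta_i .
\]

Cut the indices into blocks of size $b\le n$, the last being possibly shorter. For $i$ in a block $I$, let $\tilde g_i(x)=E_{x'}g_i(w^I)$, which does not depend on the signs in $I$. Let $\tilde F(x)=\frac1n\sum_ix_i\tilde g_i(x)$. By Jensen's inequality, $E\|F-\tilde F\|_\infty\lesssim\eps\sqrt{db}$.

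Flipping $x_k$ changes the contribution of its own block to $\tilde F$ by at most $8/n$. By regularity, it changes that of any other block $I$ by $O(\sqrt{d|I|}\,\delta_k/n)$ in expected norm. Hence
\[
E\|\tilde F(x)-\tilde F(x^{\oplus k})\|_\infty\lesssim\varsigma:=1/n+\eps\sqrt{d/b}.
\]
We now use an exponential selection, as in \cite{FV}. Take a net $\mathcal N$ of $\Theta_0$ with mesh $\max\{\eps,1/n\}$ and $\log|\mathcal N|\lesssim d\lambda$. Let $p(x)$ be the probability vector on $\mathcal N$ proportional to $\exp(t\tilde F(x))$. Then
\[
\max_{\mathcal N}\tilde F\le\ip p{\tilde F}+\frac{\log|\mathcal N|}t,\qquad
\|p(x)-p(x^{\oplus i})\|_1\le2t\|\tilde F(x)-\tilde F(x^{\oplus i})\|_\infty .
\]
Since $\tilde g_i$ does not depend on $x_i$,
\[
E\ip p{x_i\tilde g_i}=\tfrac12E\ip{p(x)-p(x^{\oplus i})}{x_i\tilde g_i}\lesssim t\varsigma .
\]
The same argument applies to $-\tilde F$. Optimizing $t$ gives $E\|F\|_\infty\lesssim\eps\sqrt{db}+\sqrt{d\lambda\varsigma}$.

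Let $b_0=(\sqrt d/\eps)^{2/3}\ge1$ and $b=\min\{n,\lceil b_0\rceil\}$. Then $\eps\sqrt{db}\lesssim(\eps d)^{2/3}$. If $b\ge b_0$, then $d\varsigma\le d/n+(\eps d)^{4/3}$. If $b=n<b_0$, then $\eps\sqrt{d/n}\le d/n^2\le1/n$, so $d\varsigma\le2d/n$. The proposition follows.\qed

\section{Proofs of the Lower Bounds in Section \ref{sec:main}}

It suffices to construct problems with $L,\ell\le c$ and $W$ in a ball of radius $c$, and algorithms that satisfy \eqref{eq:path} with $c\eps$, for an absolute $c\ge1$. Passing to $f(cw,\theta;z)/c^3$ on $W/c$ then loses only a constant factor. All our algorithms return the dual point $0$.

\subsection{Building blocks}

\paragraph{Caps.}
Let $d_0=256000$ and $K=\lceil e^{d/256}\rceil\ge e^{1000d/d_0}$. There are unit vectors $u_1,\dots,u_K\in\mathbb R^d$ with pairwise inner products at most $1/8$. Indeed, random normalized sign vectors fail with probability at most $\binom K2e^{-d/128}<1$. Put
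\[
\phi(t)=2(t-3/4)_+^2,\qquad \phi_k(\theta)=\phi(\ip{u_k}\theta).
\]
On the unit ball we have $0\le\phi_k\le1/8$. At most one $\phi_k$ is positive at each point, since $\|u_k+u_{k'}\|\le3/2$.

\paragraph{Data.}
Let $Q$ be a positive integer, $q=1/Q$ and $\nu=qn$. A sample is $z=(t,y)$, where the label $t\in\{1,\dots,Q\}$ and the feature vector $y\in\{\pm1\}^V$ are independent and uniform. The seed $\xi$ is a uniform label. The algorithm uses only $\xi$ and the masked sample $\bar S=(\bar y_i)_i$, where $\bar y_i=y_i\mathbf 1\{t_i=\xi\}$. Replacing $z_i$ by $z_i'$ can change $\bar S$ only if $\xi\in\{t_i,t_i'\}$, which has probability at most $2q$. Put
\[
N=\#\{i:t_i=\xi\},\qquad X_v=\sum_i\bar y_{i,v}\quad(v\in V).
\]

\paragraph{Cells.}
Choose $\rho$ and an integer $s$ with
\begin{equation}\label{eq:par}
0<\rho\le1/30,\qquad \rho^2\nu\ge1,\qquad 1\le s\le\tau:=\rho\nu .
\end{equation}
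Then $\nu\ge900$, so $P(N\ge\nu/2)\ge1/2$ by Chebyshev's inequality. A \emph{list} is an ordered subset of $V$. For $v$ in a list, define the cell
\[
\mathcal C_v=\{\bar S:\ X_v\ge\tau+2s,\ \text{ and }X_{v'}<\tau\text{ for all earlier }v'\text{ in the list}\}.
\]
One entry of $\bar S$ changes each $X_v$ by at most $2$. In the Hamming distance $d_H$ this has two consequences:
\begin{itemize}
\item[(i)] distinct cells of one list are at distance greater than $s$;
\item[(ii)] if $d_H(\bar S,\mathcal C_v)\le s$, then $X_v\ge\tau$.
\end{itemize}

\begin{Lemma}\label{lem:cell}
Condition on $\xi$ and on labels with $N\ge\nu/2$. If a list has length at least $e^{1000\rho^2\nu}$, then $\bar S$ lies in one of its cells with probability at least $\frac12e^{-1000\rho s}$.
\end{Lemma}

\begin{proof}
The $X_v$ are independent sums of $N$ signs. Let $\bar F(t)=P(X_v\ge t)$. By the Paley--Zygmund inequality and symmetry, a sum of $b$ signs is at least $\sqrt b/2$ with probability at least $3/32$. Splitting the $N$ signs into $k$ groups of size at least $N/(2k)$ gives
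\begin{equation}\label{eq:tail}
\bar F\big(\sqrt{kN/8}\big)\ge(3/32)^k\qquad(1\le k\le N).
\end{equation}
The choice $k=\lceil400\rho^2\nu\rceil\le401\rho^2\nu\le N$ yields $\bar F(5\tau)\ge e^{-1000\rho^2\nu}$.

Binomial tails are log-concave, so $j\mapsto\log\bar F(\tau+2j)$ is concave on the integers. With $j=\lceil\tau\rceil\in[s,2\tau]$, we get
\[
\log\frac{\bar F(\tau+2s)}{\bar F(\tau)}\ge\frac sj\log\frac{\bar F(\tau+2j)}{\bar F(\tau)}\ge\frac s\tau\log\bar F(5\tau)\ge-1000\rho s .
\]
Some entry of the list reaches $\tau$ with probability at least $1-1/e$. Given this, the first such entry reaches $\tau+2s$ with probability $\bar F(\tau+2s)/\bar F(\tau)$.
\end{proof}

\paragraph{The loss.}
Let $w=(\omega,\sigma,p)$, where $\omega$ lies in the unit ball of $\mathbb R^d$, $\sigma$ in the probability simplex of $\mathbb R^Q$, and $p$ in a further Euclidean unit ball. Both constructions below use
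\begin{equation}\label{eq:hard}
f(w,\theta;t,y)=\ip\omega\theta-\sigma_t\sum_{k=1}^K\big(1+b_k(p,y)\big)\phi_k(\theta),
\end{equation}
where $|b_k|\le1$ and $E_yb_k=0$. This loss is concave in $\theta$. Both primal risks are nonnegative and vanish at $\omega=0$, so $\zPG=\zP$.

The algorithm will return $\sigma=e_\xi$ and $\omega=aq\,u_{\hat k}$, for some data-dependent $a\in[0,1]$ and $\hat k$. We will ensure that
\begin{equation}\label{eq:goal}
P(a=1)\gtrsim1,\qquad\text{and}\qquad a>0\ \Longrightarrow\sum_{i:\,t_i=\xi}b_{\hat k}(p,y_i)\ge\tau .
\end{equation}
To see what this gives, let $\Psi(b)=\max_{0\le t\le1}\{aqt-b\phi(t)\}$. This function is nonincreasing and $\frac18$-Lipschitz. For $b\ge q$ it equals $3aq/4+a^2q^2/(8b)$.

In both risks the caps have nonnegative weights, and only $\phi_{\hat k}$ can be positive on the segment $[0,u_{\hat k}]$. So each primal risk equals $\Psi$ at the weight of cap $\hat k$. The population weight is $q$. When $a>0$, the empirical weight is at least $N/n+\rho q$. When $a=0$, both risks vanish. Therefore
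\[
r(w_S)-r_S(w_S)\ge\Psi(q)-\Psi(q+\rho q)-\tfrac18|N/n-q|\ge\frac{a^2q\rho}{16}-\tfrac18|N/n-q| .
\]
Since $E|N/n-q|\le1/\sqrt n$, condition \eqref{eq:goal} implies, for an absolute $c_1>0$,
\begin{equation}\label{eq:gain}
\zPG(A)\ge c_1q\rho-1/\sqrt n .
\end{equation}

\subsection{Two constructions}

\paragraph{Construction A.}
Assume $\rho\le1/30$ and $1\le\rho^2\nu\le d/d_0$. Take $s=\lfloor1/\rho\rfloor$, so that \eqref{eq:par} holds. Let $V=\{1,\dots,K\}$ be a single list and $b_k=y_k$. The algorithm returns $p=0$ and
\[
\omega=q\sum_k\big(1-2d_H(\bar S,\mathcal C_k)/s\big)_+u_k .
\]
By (i), at most one term is nonzero. Lemma~\ref{lem:cell} and (ii) give \eqref{eq:goal}. Changing one entry of $\bar S$ affects at most two terms, and moves $\omega$ by at most $4q/s\le8q\rho$. So \eqref{eq:path} holds with parameter $16q^2\rho$.

\paragraph{Construction B.}
Take $\rho=1/30$, and assume $1\le s\le\lceil d/d_0\rceil$ and $\nu\ge900s$, so that \eqref{eq:par} holds. Let $V$ consist of $K$ disjoint lists $V_1,\dots,V_K$, each long enough for Lemma~\ref{lem:cell}. The lists are independent given $\xi$ and the labels, and $Ke^{-1000\rho s}\ge e^{-1000}$. Hence $\bar S$ lies in some cell with probability bounded below by an absolute constant.

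Take orthonormal vectors $e_*$ and $e_{\bar y}$, one for each possible entry $\bar y$. Embed masked samples in a unit sphere by
\[
\psi(\bar S)=\bigotimes_{i=1}^n\Big(\sqrt{e^{-1/s}}\,e_*+\sqrt{1-e^{-1/s}}\,e_{\bar y_i}\Big).
\]
Then $\|\psi(\bar S)-\psi(\bar S')\|^2=2(1-e^{-d_H(\bar S,\bar S')/s})$. Neighboring samples are mapped within distance $\sqrt{2/s}$. Samples with $d_H\ge s$ are mapped more than $1$ apart.

We use the Lasry--Lions theorem \cite{LL} in the following form. For $\delta>0$, every bounded $1$-Lipschitz function on a Hilbert space is uniformly within $\delta$ of a $1$-Lipschitz function with $(1/\delta)$-Lipschitz gradient. Apply it to $\min\{1,\operatorname{dist}(\cdot,\psi(\mathcal C_v))\}$ with $\delta=1/8$. Compose the result with a fixed smooth step that equals $1$ below $1/8$ and $0$ above $3/8$.

This gives functions $\chi_v$ with values in $[0,1]$ whose gradients are bounded and Lipschitz with absolute constants. Each $\chi_v$ equals $1$ on $\psi(\mathcal C_v)$ and vanishes at distance at least $1/2$ from it. By (i), at most one $\chi_v$ from each list is positive at any point. Set
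\[
b_k(p,y)=\sum_{v\in V_k}\chi_v(p)\,y_v .
\]
The algorithm returns $p=\psi(\bar S)$. If $\bar S$ lies in a cell, it takes $a=1$ and lets $\hat k$ index the first list with such a cell. Otherwise it takes $a=0$. Then \eqref{eq:goal} holds, and \eqref{eq:path} holds with parameter $2q(\sqrt{2/s}+2q)$.

\paragraph{Smoothness of the losses.}
The functions $\phi_k(\theta)$ are positive on disjoint sets. So are the functions $\chi_v(p)\phi_k(\theta)$ with $v\in V_k$. Each has zero gradient wherever it vanishes. A comparison of values or gradients at two points thus involves at most two members of each family. Hence \eqref{eq:hard} satisfies Assumption~\ref{as:smooth} with absolute constants in both constructions.

\subsection{Proof of Theorem \ref{thm:lower}}

The upper bound is Theorem~\ref{thm:main}. For the lower bound, first take $W=[0,1]$, a uniform sign $z$, and $f=1-w+w\theta_1z$. The algorithm that always returns $w=0$ has $\zPG=E|\frac1n\sum_iz_i|\gtrsim1/\sqrt n$.

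Now put
\[
M_A=\min\{\sqrt\eps,(\eps d/n)^{1/3}\},\qquad M_B=\min\{\sqrt\eps,\eps\sqrt d\},\qquad M=\max\{M_A,M_B\}.
\]
Then $\eps\le M\le\sqrt\eps$, and it remains to obtain an error of order $M$. By the first example we may assume $M\ge c_2/\sqrt n$ for a large absolute constant $c_2$. By \eqref{eq:gain}, it then suffices to achieve $q\rho\gtrsim M$ with stability $O(\eps)$.

\emph{Case $M=M_A$.} Use Construction A with $Q=\lfloor M/\eps\rfloor$ and $\rho=M/(q\sqrt{d_0})$. Then $\eps/M\le q\le2\eps/M$, so $\rho\le M^2/(\eps\sqrt{d_0})\le1/30$. Moreover,
\[
1\le\frac{M^2n}{d_0}\le\rho^2\nu=\frac{M^2n}{qd_0}\le\frac{M^3n}{\eps d_0}\le\frac d{d_0}.
\]
We have $q\rho=M/\sqrt{d_0}$, and the stability parameter is $16q^2\rho\le32\eps/\sqrt{d_0}$.

\emph{Case $M=M_B>M_A$.} Here $M^3>\eps d/n$ and $M^2\le\eps$, so $Mn>d$. Use Construction B with $Q=\lfloor1/M\rfloor$ and $s=\lceil M^2/(\eps^2d_0)\rceil\le\lceil d/d_0\rceil$. Then $M\le q\le2M$ and $\nu\ge\max\{d,c_2\}\ge900s$. We have $q\rho\ge M/30$, and the stability parameter is $O(M/\sqrt s+M^2)=O(\eps)$.\qed

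\subsection{Proof of the lower bound in Theorem \ref{thm:nc}}

Take $W=[0,1]$, a uniform $y\in\{\pm1\}^K$, and $f=1-w+w\sum_ky_k\phi_k(\theta)$. The algorithm that always returns $w=0$ has
\[
\zPG=\frac18E\Big(\max_k\frac1n\sum_iy_{i,k}\Big)_+ .
\]
Apply \eqref{eq:tail} with $N=n$ and $\min\{n,\lceil d/d_0\rceil\}$ groups. By independence of the $K$ coordinates, the maximum is $\gtrsim\min\{1,\sqrt{d/n}\}$ with probability bounded below by an absolute constant.

It remains to obtain $M=\min\{1,\eps\sqrt d\}$, and we may assume $M\ge c_2\sqrt{d/n}$. Use Construction B with $Q=\lfloor1/M\rfloor$ and $s=\lceil M^2/(\eps^2d_0)\rceil$. Its conditions hold because $\nu\ge M^2n\ge c_2^2d$. Drop the variable $\omega$, and replace \eqref{eq:hard} by
\[
f=\sigma_t\sum_k\sum_{v\in V_k}\chi_v(p)(1-y_v)\phi_k(\theta).
\]
This loss satisfies Assumption~\ref{as:smooth} with absolute constants, as before. The stability parameter is now $2q\sqrt{2/s}=O(\eps)$. Both primal risks are nonnegative and vanish at $p=0$, so $\zPG=\zP$.

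Let $a=\max_v\chi_v(\psi(\bar S))$, so that $P(a=1)\gtrsim1$. If $\chi_v(\psi(\bar S))>0$, then $d_H(\bar S,\mathcal C_v)<s$, and (ii) gives $X_v\ge\tau$. Therefore
\[
r(w_S)=\frac{aq}8,\qquad r_S(w_S)\le\frac{a(N-\tau)_+}{8n}\le\frac{aq(1-\rho)}8+\frac18|N/n-q| .
\]
Taking expectations gives \eqref{eq:gain} again, and hence $\zPG\gtrsim M$.\qed

\end{document}
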